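# Iterative implicit gradients without contraction: exact rates and divergence at almost every parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for iterative differentiation (ITD) of a variational inequality assume that the inner solver is a contraction or is smooth near the solution. We show that linear convergence of the solver is no substitute. We consider nondegenerate fixed-coefficient solvers that are either one-step methods or use one operator evaluation per step. On strongly monotone piecewise affine problems with inactive constraints, the worst-case almost-everywhere rate of ITD along convergent runs is exactly a joint spectral radius. For one-step methods, it is the worst-case Lipschitz constant of one step. Each smaller rate is beaten on a single instance, with a suitable starting state, at all but countably many parameters in an interval. For the extragradient method, the constraints alone can cause failure. For every condition number above one and every stepsize below $1/L$, we construct an affine variational inequality on a polytope whose iterates converge linearly while their derivatives diverge exponentially at almost every parameter. If the condition number exceeds an absolute constant, the polytope can be a box.

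## I. Introduction

Hyperparameter tuning, meta-learning and the design of games lead to optimization problems whose inner variable solves a variational inequality (VI). First-order methods need the derivative of this solution with respect to the outer variable, called the implicit gradient. ITD estimates it by differentiating $T$ steps of an inner solver.

Kaushik and Jin [1], extending [2], analyze ITD for the projection method $y_{t+1}=\mathcal P_Y(y_t-\gamma F(y_t,x))$. They bound the error by $O(Tq^T)$ when the update is a $q$-contraction with Lipschitz Jacobians. Suppose that $F$ is $\mu$-strongly monotone and $L$-Lipschitz, and put $\kappa=L/\mu$. The best guaranteed factor is then $q=\sqrt{1-\kappa^{-2}}$, at $\gamma=\mu/L^2$, so each digit costs order $\kappa^2$ steps. The extragradient method [3],

$$\bar y_t=\mathcal P_Y(y_t-\gamma F(y_t,x)),\qquad y_{t+1}=\mathcal P_Y(y_t-\gamma F(\bar y_t,x)),\tag{1}$$

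needs only order $\kappa$ steps [4]. So do Tseng's method [5] and Popov's optimistic method [6]. The obvious way to improve [1] is to differentiate one of these instead.

Either hypothesis of [1] can be removed on its own. For a smooth update, it suffices that the Jacobian at the solution have spectral radius below one [7]; see [8] for time-varying updates. Growth of the derivative is then only transient [9], [10]. For a nonsmooth semialgebraic contraction, Bolte, Pauwels and Vaiter [11] prove convergence of the derivatives at almost every parameter. Grazzi, Pontil and Salzo [12] recover the rate $O(Tq^T)$ for piecewise smooth contractions. We determine what happens when both hypotheses are removed.

## II. Problem Formulation

For a closed convex set $Y\subseteq\mathbb R^n$, let

$$\mathrm{SOL}(Y,F(\cdot,x))=\{y\in Y:\langle F(y,x),z-y\rangle\ge0\text{ for all }z\in Y\}.$$

The problem of interest is

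$$\underset{x\in X}{\text{minimize}}\ f(y^*(x),x)\quad\text{subject to}\quad y^*(x)\in\mathrm{SOL}(Y,F(\cdot,x)).\tag{P}$$

The closest negative result for ITD is the heavy-ball example of [11, Prop. 4]. It diverges at one parameter value, by alternating between two generalized Jacobians at a kink. It is also known that one step of a two-stage method can be expansive [13], [14]. Attia and Koren [15] show that two nearby runs of Nesterov's method can separate exponentially for a finite time. None of these results excludes convergence of the derivatives at almost every parameter of each fixed problem.

**Contribution.**

*(1)* For the solvers in Assumption 2, on piecewise affine problems with inactive constraints, we find the exact worst-case almost-everywhere rate of ITD along convergent runs (Theorem 10). This gives a converse to [11]: if such a one-step method is expansive on some instance, then its classical derivatives diverge almost everywhere on another.

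*(2)* It follows that the extragradient, Tseng and optimistic methods fail in this way for every standard stepsize $\gamma\ge\mu/L^2$ (Corollary 11).

*(3)* The extragradient method fails even for affine $F$. It does so on a polytope for every $\kappa>1$ and $0<\gamma<1/L$, and on a box once $\kappa$ exceeds an absolute constant (Theorem 12).

In each construction, a decaying rotation tells the problem which iteration it is in. The problem then alternately stretches and folds a small signal that depends on $x$. Realizing a bad sequence of Jacobians along a trajectory is the idea of [15]. Rotating trajectories appear in [16], slowly varying cutoffs in [17], and iterated sawtooth maps in [18].

**Notation.** Norms are Euclidean or spectral, $\operatorname{sr}$ is the spectral radius, and $u_+=\max\{u,0\}$. A complex number acts on $\mathbb R^2\cong\mathbb C$ by multiplication. Piecewise affine maps are continuous and have finitely many pieces. All derivatives are classical.

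A square matrix $A$ has *margin* $\eta\ge0$ if $\|A\|\le L-\eta$ and $\langle Au,u\rangle\ge(\mu+\eta)\|u\|^2$ for all $u$. Convex combinations and direct sums preserve a margin, and a perturbation of norm $\varepsilon$ lowers it by at most $\varepsilon$. We write $\mathcal K_N$ for the $N\times N$ matrices satisfying these inequalities with $\eta=0$.

We first fix the class of problems.

**Assumption 1.** We have $0<\mu<L$. The map $F$ is piecewise affine in $(y,x)$, and each $F(\cdot,x)$ is $\mu$-strongly monotone and $L$-Lipschitz on $\mathbb R^n$.

The last two properties hold exactly when the $y$-Jacobian of every full-dimensional piece lies in $\mathcal K_n$.

When no constraint is active, a fixed-coefficient solver with state $\xi\in(\mathbb R^n)^d$ and $s$ evaluations per step has the form

$$y^j=C\xi_t-\sum_{i<j}h_{ji}F(y^i,x)\quad(1\le j\le s),\qquad \xi_{t+1}=U\xi_t-\sum_{j=1}^sB_jF(y^j,x).\tag{2}$$

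Here $U\in\mathbb R^{d\times d}$, $B_j\in\mathbb R^{d\times1}$ and $C\in\mathbb R^{1\times d}$ act blockwise. The starting state $\xi_0$ is part of the instance and does not depend on $x$. For $F(y)=ay$, we write the step as $\xi_{t+1}=R(a)\xi_t$ and the evaluation points as $y^j=P_j(a)C\xi_t$, with $P_1=1$.

**Assumption 2.** We have $\operatorname{sr}R(a)<1$ for some $a\in(\mu,L)$, and the solver is of one of two types.

(a) *One-step:* $d=1$, $U=C=1$, $B_s\ne0$, and every $h_{j,j-1}\ne0$. We put $\mathbf e=1$.

(b) *One-call:* $s=1$, $(U,B_1)$ is controllable, $(C,U)$ is observable, and some $\mathbf e\in\mathbb R^d$ satisfies $U\mathbf e=\mathbf e$ and $C\mathbf e=1$.

Type (a) asks that each point use the latest evaluation. Type (b) asks that the state have no redundant part. The error of ITD is

$$E_t(x)=\|\nabla_x\xi_t(x)-\mathbf e\otimes\nabla_xy^*(x)\|.$$

## III. Construction of the Inner Problems

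This section provides the components of the hard instances. We start with the quantity that will turn out to be the rate.

**Definition 3.** For $\mathbf A=(A_1,\dots,A_s)\in\mathcal K_N^s$, let $R(\mathbf A)$ be the linear map obtained from (2) by replacing $F(y^j,x)$ with $A_jy^j$. Set

$$\Lambda=\sup\big\{\operatorname{sr}\big(R(\mathbf A_l)\cdots R(\mathbf A_1)\big)^{1/l}:\ N,l\ge1,\ \mathbf A_i\in\mathcal K_N^s\big\}.$$

For one-step methods, products are not needed.

**Lemma 4.** For a one-step method, $\Lambda=\sup_{N,\mathbf A}\|R(\mathbf A)\|$.

*Proof.* The inequality $\le$ is clear. For the converse, let $R=R(\mathbf A)$ and choose unit vectors with $Rv=\|R\|v'$. Take a symmetric orthogonal $V$ that exchanges $v$ and $v'$. Since $\mathcal K_N$ is invariant under orthogonal conjugation, $VRV$ is also an admissible step. Finally, $(VRV)Rv=\|R\|^2v$. ∎

The next lemma supplies a *clock*: a run whose direction identifies the current evaluation, modulo a long period.

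**Lemma 5.** Under Assumption 2, there are $a_1\in(\mu,L)$ and $\rho$ with

$$P_s(a_1)\ne0,\qquad \operatorname{sr}R(a_1)<\rho<\min\{1,\Lambda\},$$

such that the following holds for every sufficiently large integer $p$. There are a matrix $A_0$ of positive margin and a run of (2) on $F(\tau)=A_0\tau$ with states of size $O(\rho^t)$. Its evaluation points satisfy $\tau_{t+p,j}=\rho^p\tau_{t,j}$. The $ps$ points with $0\le t<p$ are nonzero and lie on distinct rays.

*Proof.* Choose $a_1$ with $\operatorname{sr}R(a_1)<1$ and $P_s(a_1)\ne0$. We claim that there are an open disc $D\subset\{\operatorname{sr}R(a_1)<|\zeta|<1\}$ and an analytic function $a$ on $D$ with three properties: $a(\zeta)$ has positive margin, $\zeta$ is an eigenvalue of $R(a(\zeta))$, and every $P_j(a(\zeta))$ is nonzero.

For type (a), $R$ is a polynomial of degree $s$ and $P_j$ has degree $j-1$. Since $R$ is an open map, we can take a local inverse at a suitable generic point near $a_1$.

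For type (b), $\det(\zeta I-R(a))=\chi_0(\zeta)+a\chi_1(\zeta)$. The polynomials $\chi_0,\chi_1$ have no common root, by controllability and observability. Hence $a=-\chi_0/\chi_1$ is analytic near an eigenvalue of $R(a_1)$ of largest modulus, and equals $a_1$ there. Take $D$ close to that eigenvalue. This proves the claim.

Fix a closed arc of a circle $|\zeta|=\rho$ inside $D$. Since $D$ contains points of larger modulus, $\rho<\Lambda$. Let $Z_p$ be the set of points of the arc with $\zeta^p=\rho^p$, and put $A_0=\bigoplus_{\zeta\in Z_p}a(\zeta)$. Start each summand at an eigenvector normalized by $C\xi_0=1$, which observability permits. Then

$$\tau_{t,j}=\big(\zeta^tP_j(a(\zeta))\big)_{\zeta\in Z_p}.$$

Suppose that $\tau_{t,j}$ and $\tau_{t',j'}$ lie on one ray. Choose $k\equiv t-t'\pmod p$ with $|k|\le p/2$. Then $\zeta^kP_j(a(\zeta))/P_{j'}(a(\zeta))$ is constant on $Z_p$. Compare two adjacent points of $Z_p$. If $j=j'$, this gives $k=0$.

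If $j\ne j'$, the method is of type (a), and the comparison gives $|e^{2\pi ik/p}-1|=O(1/p)$. So $k$ is bounded independently of $p$, and $R^kP_j/P_{j'}$ is a rational function of bounded degree. It is nonconstant because $ks+j-j'\ne0$. It therefore cannot take one value at $|Z_p|$ distinct points when $p$ is large. ∎

We next show that different Jacobians can be placed on different rays with almost no loss of margin.

**Lemma 6.** Let $\tau_1,\dots,\tau_r$ be nonzero vectors on distinct rays, let $T_0,\dots,T_r$ be square matrices of equal size, and let $\varepsilon>0$. There is a positively homogeneous piecewise linear map $G(\tau,z)$ that equals $T_iz$ on a conic neighborhood of $(\tau_i,0)$ for $1\le i\le r$. Each of its Jacobians is within $\varepsilon$ of $[\,0\ \ T\,]$ for some $T\in\operatorname{conv}\{T_0,\dots,T_r\}$.

*Proof.* Let $\vartheta_i(y)$ be the angle between $y=(\tau,z)$ and $(\tau_i,0)$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. For small $\varepsilon'$, the functions $\psi_i=\psi(\varepsilon'\log\vartheta_i)$ are smooth and have disjoint supports away from the origin. Put

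$$G_0(y)=T_0z+\sum_i\psi_i(y)(T_i-T_0)z.$$

Since $\|z\|\le\vartheta_i\|y\|$ and $\|\nabla\vartheta_i\|=1/\|y\|$, we have $\|z\|\|\nabla\psi_i\|\le\varepsilon'\|\psi'\|_\infty$. Thus $G_0$ satisfies the Jacobian condition with $\varepsilon/2$ when $\varepsilon'$ is small.

Give the boundary of the cube $\|y\|_\infty\le1$ its standard (Freudenthal) triangulation of mesh $h$. Let $G$ be linear on the cone over each simplex and equal to $G_0$ at the vertices. Consider one simplex with a vertex $v$. By Euler's identity, the matrix of $G$ agrees with $\nabla G_0(v)$ on $v$. It agrees up to $O(h)$ on the coordinate directions of the facet. These vectors form a uniformly well-conditioned basis, so the two matrices differ by $O(h)$. Interpolation reproduces linear maps, so both conclusions hold for small $h$. ∎

The remaining components concern the extragradient method with affine $F$. There the switching has to be done by the two projections.

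**Definition 7.** A *program* of length $p\ge2$ consists of a polyhedral cone $Z$ whose first factor is $\mathbb R_+$, a matrix $W$, and offset vectors $b_t,b_t'$ for $0\le t<p$. Put $Q_b(u)=\mathcal P_Z(b+u)-\mathcal P_Z(b)$. Step $t$ maps $u$ to $u^+$, where

$$\bar u=Q_{b_t}(u-Wu),\qquad u^+=Q_{b_t'}(u-W\bar u).\tag{3}$$

On a half-line factor, a large positive offset makes $Q$ the identity on any given bounded set. We then call the factor *open*. On a pointed factor, an offset deep inside the polar cone makes $Q$ vanish on that set. We then call it *closed*.

A *reset* closes every factor in the first stage, and every factor but the first, which is open, in the second. It maps $u$ to $u_1e_1$. The program *computes* $H$ on a compact interval $I$ if step $0$ is a reset and the $p$ steps map $\sigma e_1$ to $H(\sigma)e_1$ for all $\sigma\in I$.

Since $I$ is bounded and there are finitely many steps, any pattern of open and closed factors can be realized. The next lemma makes the extragradient method repeat a program forever, at a shrinking scale.

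**Lemma 8.** Let $\alpha\in(0,1)$ be transcendental, let $\rho=1-\alpha+\alpha^2$, and let $w\in\mathbb C$ satisfy $1-w+w^2=\rho e^{2\pi i/p}$. Suppose that a program computes a piecewise affine $H$ on $I\supseteq[0,1]$, with

$$H(I)\subseteq\rho^pI,\qquad |H'|\ge h>1\ \text{ on every piece}.\tag{4}$$

Suppose also that $\alpha/\gamma$, $w/\gamma$ and $W/\gamma$ have positive margin.

Then there are an affine $F$ satisfying Assumption 1 and a point $y_0\in Y=\mathbb R^3\times\mathbb R_+^{2p+2}\times Z$ with the following properties for $x\in[0,1]$. The solution is $y^*(x)=0$, and the iterates (1) are $O(\rho^t)$ uniformly in $x$. For some $c>0$, outside a countable set of parameters, $\|\nabla_xy_t(x)\|\ge ch^{t/p}$ for all $t\ge1$.

*Proof.* We define $\gamma F$ block by block. Each block depends only on itself and on earlier blocks.

*Clock.* On $\mathbb C\times\mathbb R$, let $\gamma F$ be multiplication by $(w,\alpha)$, and start at $(1,1)$. Put $\omega=e^{2\pi i/p}$ and $\beta=(1-w)/(1-\alpha)$. The two evaluation points of step $t$ are

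$$\rho^t(\omega^t,1)\qquad\text{and}\qquad(1-\alpha)\rho^t(\beta\omega^t,1).$$

The number $r=1-\alpha$ satisfies $1-r\beta+r^2\beta^2=(1-r+r^2)\omega$, a nontrivial polynomial equation in $r$. Since $r$ is transcendental, $\beta$ is neither zero nor a root of unity. The $2p$ points $\omega^t,\beta\omega^t$ are therefore distinct.

At least one of these two families consists of vertices of their common convex hull. A linear function of the clock can take any prescribed positive value at a chosen vertex and be as negative as we wish at the other $2p-1$ points.

*Pulses.* Add a coordinate $v\ge0$ with $\gamma F_v=\alpha v-g$, where the input $g$ is linear in earlier coordinates. Let $g_t,\bar g_t$ be the inputs at the two stages of step $t$. Then

$$\bar v_t=((1-\alpha)v_t+g_t)_+,\qquad v_{t+1}=(v_t-\alpha\bar v_t+\bar g_t)_+.$$

With the matching initial value, substitution verifies two kinds of solution. Congruences are modulo $p$.

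- If $\bar g_t=\rho^{t+1}$ for $t\equiv j-1$ and all other inputs are at most $-\rho^t$, then $v_t=\rho^t\mathbf 1[t\equiv j]$ and $\bar v_t=0$. Call this coordinate $\pi_j$.
- If $g_t=\rho^t$ for $t\equiv j$ and all other inputs are at most $0$, then $v_t=0$ and $\bar v_t=\rho^t\mathbf 1[t\equiv j]$. Call this coordinate $\pi_j'$.

If the points $\beta\omega^t$ are vertices, the clock supplies an input for each $\pi_j$, and $\pi_j$ is an input for $\pi_j'$. Otherwise the clock supplies an input for each $\pi_j'$. In that case $(1+\rho)\pi_{j-1}'-\tau/(1-\alpha)$ is an input for $\pi_j$, where $\tau$ is the real clock coordinate. Either way we obtain all $2p$ pulses.

*Parameter.* Add $v_1,v_2\ge0$, started at $(1,0)$, with

$$\gamma F_{v_1}=\alpha v_1+1,\qquad\gamma F_{v_2}=\alpha v_2-v_1+x.$$

At the second evaluation point of step $0$, they equal $(0,1-x)$. They vanish at all later points.

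*Program.* Put $\bar r_j=\mathcal P_Z(b_j)$, $r_{j+1}=\mathcal P_Z(b_j')$ and $r_0=\rho^{-p}r_p$. Add $z\in Z$, started at $r_0$, with

$$\gamma F_z=Wz-v_2e_1-\sum_{j=0}^{p-1}\rho^{-j}\big[(b_j-r_j+Wr_j)\pi_j+(b_j'-r_j+W\bar r_j)\pi_j'\big].$$

For $t=kp+j$, write $z_t=\rho^{kp}(r_j+u)$ and $\bar z_t=\rho^{kp}(\bar r_j+\bar u)$. Since $\mathcal P_Z$ is positively homogeneous, for $t\ge1$ the update (1) is exactly step $j$ of (3), with $z_{t+1}=\rho^{kp}(r_{j+1}+u^+)$. At $t=0$, the term $v_2e_1$ gives $u^+=(1-x)e_1$, as if the reset had been applied to $(1-x)e_1$. Hence, for $k\ge1$,

$$z_{kp}=\rho^{kp}(r_0+\sigma_ke_1),\qquad \sigma_0=1-x,\quad\sigma_{k+1}=\rho^{-p}H(\sigma_k).$$

By (4), all $\sigma_k$ lie in $I$. Every iterate is piecewise affine in $x$, so there are only countably many breakpoints in total. Away from them,

$$\|\nabla_xz_{kp}\|=\prod_{i<k}|H'(\sigma_i)|\ge h^k.$$

After step $0$, all these runs follow one Lipschitz update, namely that of $F(\cdot,1)$. The bound at the next multiple of $p$ therefore gives the bound at every $t\ge1$, up to a constant.

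*Conditioning.* The matrix of $\gamma F$ is block lower triangular, with diagonal blocks $w$, $\alpha$ and $W$. Multiply the variables of the $i$th block by $\varepsilon^i$. This commutes with $\mathcal P_Y$, keeps the diagonal blocks, and makes the other blocks $O(\varepsilon)$. Assumption 1 follows for small $\varepsilon$. Finally, $F(0,x)$ is nonnegative and supported on $v_1,v_2$, so $y^*(x)=0$. ∎

The last component is a sawtooth with many teeth, obtained from a single projection.

**Lemma 9.** Let $K_N\subset\mathbb R^3$ be the cone over a regular $N$-gon inscribed in the unit circle at height one. For $|\sigma|\le1$, put

$$S_N(\sigma)=\big\langle e_1,\mathcal P_{K_N}(\sigma,2,0)-\mathcal P_{K_N}(0,2,0)\big\rangle-\sigma/2.$$

Then $S_N$ is piecewise affine, $S_N\to0$ uniformly, and $|S_N'|\ge1/3$ on every piece for large $N$.

*Proof.* The projections converge uniformly to the projection onto the circular cone, which is $\frac12(\sigma,2,\sqrt{\sigma^2+4})$. Hence $S_N\to0$. The residuals converge to $\frac12(\sigma,2,-\sqrt{\sigma^2+4})$. For both limits, the squared cosine of the angle with $e_1$ is at most $1/10$.

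For large $N$, the projection lies in the relative interior of an extreme ray or of a facet. While it stays in one such face, $S_N'+1/2$ is the squared norm of the projection of $e_1$ onto the span of that face. For a ray, this is at most $1/10+o(1)$. For a facet, whose normal is the residual, it is at least $9/10-o(1)$. ∎

## IV. Lower Bounds and Rate Analysis

We now show that $\Lambda$ is the exact rate of ITD. The upper bound uses the Berger–Wang theorem [19]: for a bounded set of square matrices of one size,

$$\lim_{t\to\infty}\sup\|R_t\cdots R_1\|^{1/t}=\sup_{l\ge1}\sup\operatorname{sr}(R_l\cdots R_1)^{1/l},$$

where the inner suprema range over factors from the set.

**Theorem 10.** Let $0<\mu<L$, let $Y=\mathbb R^n$, and let Assumption 2 hold.

(a) For every $F$ satisfying Assumption 1 and every $\xi_0$, we have $\limsup_tE_t(x)^{1/t}\le\Lambda$ at almost every $x$ for which $\xi_t(x)\to\mathbf e\otimes y^*(x)$.

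(b) For every $0<\lambda<\Lambda$, there are a dimension $n$, a map $F$ satisfying Assumption 1, a state $\xi_0$, and constants $c>0$, $\rho<1$ and $t_0$ with the following properties. On $X=[0,1]$, we have $y^*(x)=0$ and $\|\xi_t(x)\|=O(\rho^t)$ uniformly. For all but countably many $x\in X$,

$$E_t(x)\ge c\lambda^t\qquad\text{for every }t\ge t_0.$$

*Proof of (a).* Choose finitely many hyperplanes such that $F$ is affine on each closed cell of their arrangement. The map $y^*$ is piecewise affine. So almost every $x_0$ has three properties: all iterates are differentiable at $x_0$, the map $y^*$ is affine near $x_0$, and each hyperplane through $(y^*(x_0),x_0)$ contains the nearby graph of $y^*$.

For small $u$ and $x-x_0$, the points $(y^*(x)+u,x)$ and $(y^*(x_0)+u,x_0)$ then lie in a common cell. This cell contains the nearby graph, on which $F$ vanishes. Hence

$$F(y^*(x)+u,x)=F(y^*(x_0)+u,x_0)=:F_0(u).$$

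If the run at $x_0$ converges, its evaluation points stay in this neighborhood from some step $t_0$ on. Fix $t>t_0$. For $x$ close enough to $x_0$, the error $\xi-\mathbf e\otimes y^*(x)$ follows (2) with the map $F_0$ from step $t_0$ to step $t$.

Averaging Jacobians along a segment gives $F_0(u)-F_0(u')=A(u-u')$ with $A\in\mathcal K_n$. The difference of two runs is thus multiplied by some $R(\mathbf A)$ at each step. Letting $x\to x_0$ gives

$$E_t(x_0)\le E_{t_0}(x_0)\sup\|R(\mathbf A_{t-t_0})\cdots R(\mathbf A_1)\|.$$

The Berger–Wang theorem finishes the proof.

*Proof of (b).* Take $a_1$ and $\rho$ from Lemma 5. We may assume that $\lambda>\rho$. Write $R_1=R(a_1)$, $B=B_s$ and $\hat C=P_s(a_1)C$.

*Step 1: an amplifier.* Choose a product $\Pi$ of $l$ admissible steps, in some dimension $N$, with $\operatorname{sr}\Pi>\lambda^l$. By moving its matrices slightly toward $a_1I$, we may assume that they and $a_1I$ have margin $2\eta>0$. Fix $\rho_1\in(\operatorname{sr}R_1,\rho)$ and an integer $K\ge2$ with

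$$\|\Pi\|^{1/l}\rho_1^{K-1}<\rho^K.\tag{5}$$

The pair $(R_1,B)$ is controllable and $(\hat C,R_1)$ is observable. For type (a), this says that $B$ and $\hat C$ are nonzero. For type (b), it holds because $R_1=U-a_1BC$. So for each $k$ there are $0\le i,j<d$ and unit vectors $v,v'\in\mathbb R^N$ with

$$\Gamma_0:=\eta\langle v',\hat CR_1^i\Pi^kR_1^jBv\rangle\ge c_1\|\Pi^k\|,$$

where $c_1>0$ does not depend on $k$. Put

$$m=kl+i+j+1,\qquad p=Km,\qquad\Theta=R_1^{(K-1)m+i+1}\Pi^kR_1^j,$$

$$\Gamma_r=\eta\langle v',\hat CR_1^i\Pi^kR_1^j\Theta^rBv\rangle\quad(r\ge1).$$

Then $|\Gamma_r|\le c_2\Gamma_0\|\Theta\|^r$, with $c_2$ independent of $k$. By (5), $\|\Theta\|/\rho^p\to0$ as $k\to\infty$. Fix $k$ so large that Lemma 5 applies to $p$ and

$$\Gamma_0\ge2\lambda^m,\qquad\|\Theta\|\le\rho^p/2,\qquad\sum_{r\ge1}|\Gamma_r|\rho^{-rp}\le\Gamma_0/2.\tag{6}$$

*Step 2: the operator.* Let $y=(\tau,z^0,\dots,z^{K-1})$, where $\tau$ is the clock of Lemma 5 and each *register* $z^\nu$ lies in $\mathbb R^N$. Register indices are read modulo $K$. The registers start at zero.

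Divide time into phases of $m$ steps. In phase $\nu\ge0$, we schedule register $\nu$ to take $j$ steps with Jacobian $a_1I$, then the $kl$ steps of $\Pi^k$, and then $i+1$ steps with Jacobian $a_1I$. The other registers use $a_1I$ throughout. This assigns a block diagonal matrix of margin $2\eta$ to each clock ray. Let $G$ be the map of Lemma 6 for these matrices, with $T_0=a_1I$.

Choose positively homogeneous piecewise linear functions $\ell_0,\dots,\ell_{K-1}\ge0$ of the clock as follows. At the last evaluation of each phase $\nu$, the function $\ell_{\nu\bmod K}$ equals $\rho^{(\nu+1)m}$. All other values at evaluation points are zero. For a ray with unit vector $u$, a multiple of $(\langle u,\tau\rangle-M\|\tau-\langle u,\tau\rangle u\|_1)_+$ with large $M$ does this.

Fix an integer $J\ge\Gamma_0\rho^{-m}$. For $\ell\ge0$, define the sawtooth

$$S(\sigma,\ell)=\min\Big\{\ell,\ \min_{r\in\mathbb Z,\,|r|\le J}|\sigma-2r\ell|\Big\}.$$

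It takes values in $[0,\ell]$, and it has slope $\pm1$ in $\sigma$ on $|\sigma|\le2J\ell$. Set $F_\tau=A_0\tau$ and, for $0\le\nu<K$,

$$F_{z^{\nu+1}}=G_{\nu+1}(\tau,z)+\eta v\Big[S\big(\langle v',z^\nu\rangle,\delta\ell_\nu(\tau)\big)+\mathbf 1[\nu=0]\,\delta\Big(\ell_0(\tau)-\rho^m\tfrac{1+x}2\Big)_+\Big].$$

The $z$-Jacobian of the added terms is block cyclic, with norm at most $\eta$. Their $\tau$-Jacobian is $O(\delta)$. So Assumption 1 holds if we take first $\varepsilon$ in Lemma 6, and then $\delta>0$, small enough. Also $F(0,x)=0$ on $[0,1]$.

*Step 3: the run.* Consider first the run in which $G$ is replaced by its scheduled matrices. Let $u_\nu$ be the state of register $\nu$ at the start of phase $\nu$. At the last evaluation of that phase, let $\sigma_\nu=\langle v',z^\nu\rangle$, and let $w_\nu$ be the value of the square bracket in $F_{z^{\nu+1}}$. Quantities with negative index are zero.

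For large $p$ we have $\rho^p<1/2$, so the term containing $x$ acts only in phase $0$. Therefore

$$w_0=\delta\rho^m(1-x)/2,\qquad w_\nu=S(\sigma_\nu,\delta\rho^{(\nu+1)m})\quad(\nu\ge1).$$

The schedule gives $u_0=0$ and $u_{\nu+1}=\Theta u_{\nu+1-K}-\eta w_\nu Bv$. Consequently,

$$\sigma_{\nu+1}=-\sum_{r\ge0}\Gamma_rw_{\nu-rK}.\tag{7}$$

We have $0\le w_\nu\le\delta\rho^{(\nu+1)m}$. By (6), all register states and evaluation points are thus $O(\delta\rho^t)$, with a constant independent of $\delta$ and $x$. For small $\delta$, every evaluation point lies in the conic neighborhood where $G$ equals its scheduled matrix. The run just described is then the true run, and it is $O(\rho^t)$.

*Step 4: the derivatives.* By (6) and (7),

$$|\sigma_{\nu+1}|\le\tfrac32\Gamma_0\delta\rho^{(\nu+1)m}\le2J\delta\rho^{(\nu+2)m}.$$

All quantities are piecewise affine in $x$. Outside the countable set of their breakpoints, it follows that $|w_\nu'|=|\sigma_\nu'|$ for $\nu\ge1$.

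We prove by induction that $|w_{\nu+1}'|\ge\lambda^m|w_\nu'|$. The earlier cases give $|w_{\nu-rK}'|\le\lambda^{-rp}|w_\nu'|\le\rho^{-rp}|w_\nu'|$. Hence (6) and (7) yield

$$|w_{\nu+1}'|\ge\Big(\Gamma_0-\sum_{r\ge1}|\Gamma_r|\rho^{-rp}\Big)|w_\nu'|\ge\lambda^m|w_\nu'|.$$

Now $w_0'$ is a nonzero constant, and $\sigma_\nu$ is a fixed linear function of $u_\nu$. So $E_{\nu m}(x)\ge c\lambda^{\nu m}$ for $\nu\ge1$. After phase $0$, all runs follow the Lipschitz update of $F(\cdot,1)$. The bound therefore extends to every $t\ge m$, with a smaller $c$. ∎

The run in (b) is bounded. It is unchanged if the solver also projects onto a sufficiently large box, so (b) applies with a compact $Y$ as well.

For a one-step method, $\Lambda$ is the worst-case Lipschitz constant of one step. Indeed, Lemma 4 and averaging of Jacobians bound that constant by $\Lambda$, while the update of $F(\cdot,1)$ in (b) has constant at least $\lambda$. Thus the contraction factor in the nonsmooth bound of [12] cannot be replaced by any smaller number, however quickly the iterates converge.

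We next apply the theorem to the standard fast solvers.

**Corollary 11.** We have $\Lambda>1$ for the extragradient and Tseng methods if $\mu/L^2\le\gamma<1/L$, and for the optimistic method if $\mu/L^2\le\gamma<1/(2L)$. In each case, ITD diverges exponentially at all but countably many $x\in[0,1]$ on some instance satisfying Assumption 1.

*Proof.* Let $a=\mu+i\sqrt{L^2-\mu^2}$, $b=\gamma a$ and $\ell=\gamma L$, so that $\gamma\mu\le\ell^2$.

Without constraints, the first two methods coincide. They are of type (a), with $h_{21}=B_2=\gamma$ and $B_1=0$. Using the Jacobians $\bar a$ and $a$ at the two stages gives

$$\Lambda^2\ge|1-b+\ell^2|^2=(1+\ell^2)^2-2\gamma\mu(1+\ell^2)+\ell^2\ge1+\ell^2-\ell^4>1.$$

The optimistic method is of type (b), with $U=\operatorname{diag}(1,0)$, $B_1=\gamma(1,-1)^\top$ and $C=(1,-1)$. Here

$$R(a)=\begin{pmatrix}1-b&b\\ b&-b\end{pmatrix}.$$

The product $R(a)R(\bar a)$ has trace $1-2\gamma\mu+4\ell^2$ and determinant $\ell^2$. Its characteristic polynomial at $1$ equals $2\gamma\mu-3\ell^2<0$, so it has an eigenvalue above $1$.

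In the stated ranges, these methods converge on $F(y)=a_1y$ for real $a_1\in(\mu,L)$. Theorem 10(b) therefore applies. ∎

With $\gamma<\mu/L^2$, these methods need order $\kappa^2$ steps per digit already on $F(y)=\mu y$, so their advantage is gone. For the extragradient method with active constraints, even such small steps do not help.

**Theorem 12.** Let $0<\mu<L$ and $0<\gamma<1/L$.

(a) There are a polytope $Y$, an affine $F$ satisfying Assumption 1, a point $y_0\in Y$, and constants $c>0$ and $\rho<1<\lambda$ with the following properties. For all $x\in[0,1]$, we have $y^*(x)=0$ and the iterates (1) are $O(\rho^t)$. For all but countably many $x\in[0,1]$,

$$\|\nabla_xy_t(x)-\nabla_xy^*(x)\|\ge c\lambda^t\qquad\text{for every }t\ge1.$$

(b) There are absolute constants $\kappa_0,c_0>0$ such that, if $L/\mu\ge\kappa_0$, one can take $\lambda=e^{c_0\gamma L}$ and let $Y$ be a box of dimension $O(1/(\gamma L))$.

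*Proof.* It suffices to give programs satisfying Lemma 8. Intersecting the resulting cone with a large box changes neither the iterates nor the solution.

(a) Choose a transcendental $\alpha\in(\gamma\mu,\gamma L)$. On $Z=\mathbb R_+^3\times K_N$, with coordinates $(u_1,u_2,u_3,\zeta)$, let

$$Wu=\alpha u-\varepsilon\,\big(u_2+u_3,\ \ u_1,\ \ \zeta_1-u_2/2,\ \ (u_1,0,0)\big).$$

Fix $\varepsilon\in(0,1)$ so small that $W/\gamma$ has positive margin. After the initial reset, use the following steps. Every factor not listed is closed.

| Step | First stage | Second stage | Effect |
|---|---|---|---|
| $1$ | $u_2$ open; offset $(0,2,0)$ on $K_N$ | $u_3$ open | $\sigma e_1\mapsto\varepsilon S_N(\varepsilon\sigma)e_3$ |
| $2$ | $u_3$ open | $u_1$ open | $\sigma e_3\mapsto\varepsilon(1-\alpha)\sigma e_1$ |
| $3,\dots,p-1$ | $u_2$ open | $u_1$ open | $\sigma e_1\mapsto(1+\varepsilon^2)\sigma e_1$ |

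Each effect follows directly from (3). On $I=[-1,1]$, the program computes

$$H(\sigma)=\varepsilon^2(1-\alpha)(1+\varepsilon^2)^{p-3}S_N(\varepsilon\sigma).$$

As $p\to\infty$, one root $w$ of the equation in Lemma 8 tends to $\alpha$. Choose $p$ so large that $w/\gamma$ has positive margin and $\varepsilon^3(1-\alpha)(1+\varepsilon^2)^{p-3}\ge6$. By Lemma 9, condition (4) then holds with $h=2$ for large $N$.

(b) Let $Z=\mathbb R_+^2$ and

$$W=\begin{pmatrix}\alpha&\varepsilon\\-\varepsilon&\alpha\end{pmatrix},\qquad\alpha=\frac\theta N,\qquad\varepsilon=\frac1{2N}.$$

A *transfer of size $g$ from coordinate $i$* consists of $2gN$ equal steps. In the first stage, coordinate $i$ is open and the other is closed. In the second stage, both are open. A *thresholded* transfer uses the offset $-1$ on coordinate $i$ in the first stage instead.

Each such step subtracts $\bar u_iWe_i$ from $u$. It therefore multiplies the next value of $\bar u_i$ by $\chi=1-\alpha(1-\alpha)-\varepsilon^2>0$, with or without the threshold. The whole transfer subtracts $\Sigma\bar u_iWe_i$, where $\bar u_i$ is the value in its first step and $\Sigma=\sum_{r<2gN}\chi^r$.

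As $\theta+1/N\to0$, we have $\varepsilon\Sigma\to g$ and $\alpha\Sigma\to0$. The transfer from coordinate $1$, its thresholded version, and the transfer from coordinate $2$ thus tend respectively to

$$(u_1,\ u_2+gu_1),\qquad(u_1,\ u_2+g(u_1-1)_+),\qquad(u_1-gu_2,\ u_2).$$

Consider the following program of length $p=13N+3$.

1. Reset. Make a thresholded transfer of size $2$ from coordinate $1$, then a transfer of size $1$ from coordinate $2$.
2. Reset. Make a transfer of size $1$ from coordinate $1$, then a transfer of size $5/2$ from coordinate $2$.
3. Reset.

In the limit, the first item turns the first coordinate into $1-|\sigma-1|$, and the second multiplies it by $-3/2$. So $H$ has two affine pieces, whose coefficients tend to those of

$$H_\infty(\sigma)=\tfrac32|\sigma-1|-\tfrac32.$$

For $I=[-2,4]$ we have $H_\infty(I)=\frac34I$, while $\rho^p\ge1-16\theta$. We can therefore fix a transcendental $\theta\in(0,1/4)$ and an integer $N_0$ such that (4) holds with $h=5/4$ for all $N\ge N_0$.

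The small root in Lemma 8 is $w=\alpha-2\pi i/p+O(N^{-2})$. After increasing $N_0$, each of $\alpha$, $w$ and $W$ has norm below $1/N$ and symmetric part above $\theta/(2N)$. Take

$$N=\lceil N_0/(\gamma L)\rceil,\qquad\kappa_0=4N_0/\theta.$$

Then $1/N\le\gamma L$ and $\theta/(2N)\ge\gamma\mu$, which gives the required margins. The dimension is $2p+7$, and $p=O(1/(\gamma L))$. ∎

In these instances, let the outer objective $f$ be the first coordinate of the block $z$. The true gradient in (P) is zero, while its ITD estimate grows exponentially along $t=p,2p,\dots$. The box instance has a smooth operator, a compact feasible set and linearly independent active constraints, as [1] requires of the problem. Three observations delimit the theorem.

*The condition $\mu<L$ is necessary.* If $\mu=L$, an affine $F$ has Jacobian $LI$. The map $y_t\mapsto\bar y_t$ is then firmly nonexpansive, so the update (1) is nonexpansive. The derivatives grow at most linearly.

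*Strict complementarity gives no uniform bound.* Our solutions are degenerate. In the box instance, add $\delta>0$ to the components of $F$ on the half-line coordinates. The solution stays at $0$ and becomes strictly complementary. For fixed $t$, the curves $y_t(\cdot)$ converge uniformly as $\delta\to0$, and length is lower semicontinuous. Hence $\int_0^1\|\nabla_xy_t\|\,dx\ge c\lambda^t/2$ for all sufficiently small $\delta$, depending on $t$.

*Tseng's method is safe for affine $F$.* It replaces the second half of (1) by $y_{t+1}=\bar y_t-\gamma(F(\bar y_t,x)-F(y_t,x))$. Let $M=\nabla_yF$, and let $\Delta,\bar\Delta$ be the differences between two runs. The projection gives $\langle\Delta-\gamma M\Delta-\bar\Delta,\bar\Delta\rangle\ge0$. Expanding $\Delta^+=\bar\Delta-\gamma M(\bar\Delta-\Delta)$, as in [5], yields

$$\|\Delta^+\|^2\le\|\Delta\|^2-(1-\gamma^2L^2)\|\Delta-\bar\Delta\|^2-2\gamma\mu\|\bar\Delta\|^2.$$

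For $\gamma=1/(2L)$, this is a contraction with $q^2\le1-3/(3\kappa+4)$. By [11], its derivatives converge almost everywhere when $Y$ is a polyhedron. For this method, the kinks of $F$ in Corollary 11 are therefore needed.

## V. Conclusion

For the fixed-coefficient solvers considered here, on piecewise affine problems with inactive constraints, the worst-case almost-everywhere rate of ITD along convergent runs is exactly $\Lambda$. Fast convergence of the iterates does not improve it, and $\Lambda>1$ produces divergence at almost every parameter of a single problem. The extragradient method fails even on affine VIs over polytopes, at every standard stepsize and every condition number above one. Our operators are not gradients, and our multistep instances prescribe the full starting state. We have not determined the corresponding rates for gradient operators or for solvers with adaptive coefficients.
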